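# Bounded Inequity with Extra Facilities: Deterministic Strategyproof Mechanisms on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study facility location on the real line under the maximum group effect objective of Guo and Zhou, where groups are public, weighted and may overlap. With exactly $k$ facilities, deterministic strategyproof mechanisms perform poorly even for the social cost. The ratio grows with the number of agents for $k=2$, and it is unbounded for anonymous mechanisms when $k\ge3$. We show that an almost linear facility budget removes these obstacles. For every $k$ and every public monotone norm of the agents' costs, we give a deterministic strategyproof mechanism that opens $O(k\log^*k)$ facilities and costs $O(k)$ times the optimum with $k$ facilities. The ratio is $O(\min\{k,m\})$ for the weighted total cost of $m$ groups, and $O(1)$ for the social cost and all weighted $\ell_p$ costs. For the weighted maximum group cost, $O(k)$ facilities give ratio $O(1)$. No bound depends on the number of agents or on the weights. The hidden constants are absolute but very large.

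## 1 Introduction

A planner who cares about equity wants to limit the burden on the worst-off group, while eliciting locations from agents who may lie. Guo and Zhou [8] showed that these goals are compatible for one facility on a line. Their mechanisms approximate the maximum group effect within a factor of $2$, however many groups there are and however they are weighted.

This guarantee does not survive a second facility. Their two-facility ratios depend on the spread of the weights and, for total group costs, on the population size. For three or more facilities, no deterministic anonymous strategyproof mechanism has a bounded ratio [6].

We ask whether a planner can recover the single-facility picture by building more. **Is there a number of facilities, depending only on $k$, with which a deterministic strategyproof mechanism competes with the best $k$ facilities for every group structure?** Opening a facility at every report is truthful and has zero cost, so the difficulty is to keep the number independent of the population and of the weights.

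We prove that the answer is yes, and that $O(k\log^*k)$ facilities suffice. To our knowledge, no such result was known even for the unweighted social cost with $k=2$.

### 1.1 Related Work

Procaccia and Tennenholtz [13] initiated approximate mechanism design without money. For two facilities and the social cost, Lu et al. [11] proved a linear deterministic lower bound. Fotakis and Tzamos [6] raised it to the tight value $n-2$ for $n\ge5$, and proved the impossibility for $k\ge3$ quoted above.

Randomization helps in some cases. It gives a constant ratio for the social cost with two facilities [11], and for the unweighted maximum cost with any number [7]. Aziz, Mackenzie and Suzuki [1] and Jia [10] recently obtained constant social-cost ratios for three facilities. Both of their mechanisms are manipulable for $k\ge4$.

Zhou, Li and Chan [14] studied the maximum total and average group costs. Guo and Zhou [8] introduced the weighted framework used here, following the equity measures of Marsh and Schilling [12]. One of our three rules is a localized form of their BALANCED mechanism.

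Caragiannis et al. [3] used resource augmentation, in the form of larger capacities, for truthful facility assignment. The closest technical precedent is a deterministic mechanism of Fotakis and Tzamos [5], which uses a hierarchical partition of the line to get an $O(\log n)$ ratio when facilities have a uniform opening cost. We also use dyadic intervals and compare length times mass with a price, as is common in facility location algorithms [4]. Our tiles are a standard Whitney decomposition, and our count of irregular scales is the usual argument behind well-separated decompositions and net-trees [2, 9].

**Roadmap.** Section 2 gives the model and the main theorem. Section 3 defines the mechanism and shows where it must open facilities. Section 4 proves strategyproofness, the bound on the number of facilities, and the ratios. Two short technical proofs are in the appendix.

## 2 Model and Contributions

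### 2.1 Facility Location Games

Each agent $i\in[n]$ has a private location $x_i\in\mathbb R$. A deterministic mechanism maps the reports $x$ to a finite nonempty set $F(x)\subset\mathbb R$. Agent $i$ pays her distance $d(x_i,F(x))$ to the nearest facility.

**Definition 1 (Strategyproofness).** A mechanism is strategyproof if $d(x_i,F(x))\le d(x_i,F(x'))$ whenever $x'$ differs from $x$ only in coordinate $i$.

### 2.2 Maximum Group Effect

There are public groups $G_1,\dots,G_m\subseteq[n]$ with weights $w_j\ge0$. For a cost vector $c$, the *weighted total group cost* and the *weighted maximum group cost* [8] are

$$\mathrm{wTGC}(c)=\max_j w_j\sum_{i\in G_j}c_i,\qquad \mathrm{wMGC}(c)=\max_j w_j\max_{i\in G_j}c_i .$$

We call $\Phi:\mathbb R^n_{\ge0}\to\mathbb R_{\ge0}$ a *monotone norm* if it is nondecreasing, positively homogeneous, subadditive and not identically zero. Symmetry is not required. This covers both objectives above, and the weighted $\ell_p$ costs $\|(a_ic_i)_i\|_p$ with $a_i\ge0$ and $1\le p\le\infty$.

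**Definition 2 (Approximation Ratio).** Let $\mathrm{OPT}_k(x)$ be the least value of $\Phi$ attainable with $k$ facilities. A mechanism has ratio $\alpha$ against $k$ facilities if $\Phi\big((d(x_i,F(x)))_i\big)\le\alpha\,\mathrm{OPT}_k(x)$ for all $x$.

### 2.3 Our Contribution

All hidden constants are absolute, and the iterated logarithm $\log^*$ is taken to be at least $1$.

**Theorem 1.** *For every $k\ge1$ and every public monotone norm $\Phi$, there is a deterministic strategyproof mechanism on the line that opens $O(k\log^*k)$ facilities and has ratio $O(k)$ against $k$ facilities. Moreover:*

1. *for wTGC with $m$ groups, its ratio is $O(\min\{k,m\})$;*
2. *for every weighted $\ell_p$ cost, including the social cost, its ratio is $O(1)$;*
3. *for wMGC, a variant opens $O(k)$ facilities and has ratio $O(1)$.*

Any finite ratio requires $k$ facilities when there are $k$ agents of positive weight. So the budget is within a factor $O(\log^*k)$ of the least possible. The mechanism is anonymous when $\Phi$ is symmetric, so it escapes the impossibility of [6] through the extra facilities alone.

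| Benchmark | Objective | Facilities | Ratio | Source |
|---|---|---|---|---|
| $k=2$ | wTGC | $2$ | $1+(n-2)\frac{w_{\max}}{w_{\min}}$ | [8] |
| $k=2$ | wMGC | $2$ | $1+\frac{w_{\max}}{w_{\min}}$ | [8] |
| $k\ge3$ | either | $k$ | unbounded if anonymous | [6, 8] |
| any $k$ | wTGC | $O(k\log^*k)$ | $O(\min\{k,m\})$ | this paper |
| any $k$ | wMGC | $O(k)$ | $O(1)$ | this paper |
| any $k$ | weighted $\ell_p$ | $O(k\log^*k)$ | $O(1)$ | this paper |

*Table 1: Deterministic strategyproof mechanisms on the line.*

## 3 Multi-Facility Mechanism Design

Fix $L=2^{12}$, $B=L^{30}$, $K=2k$ and $\varepsilon=1/(12K)$.

The *mass* of a set $S$ of agents is $v(S)=\Phi(\mathbf 1_S)$. Mass is monotone and subadditive. For $X\subseteq\mathbb R$, let $N(X)$ be the set of agents reporting in $X$, and write $v(X)=v(N(X))$. A *price* is a number $2^j$ with $j\in\mathbb Z$. We write $\lfloor t\rfloor_2$ for the largest price that is at most $t$, with $\lfloor0\rfloor_2=0$.

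### 3.1 The Mechanism

**Cells and tiles.** A *cell* is an interval $Q=[a,a+s)$ whose size $|Q|=s$ is an integer power of two, with $a\in s\mathbb Z$. Its *ancestors* are the cells containing it, including itself, and $Q^+$ is the ancestor of size $2s$. Put $Q[\ell]=[a-\ell s,\,a+s+\ell s)$.

The *window* of $Q$ is $W(Q)=Q[L]$, and $W_t(Q)$ denotes the window of the ancestor of size $ts$. The *posts* of $Q$ are the multiples of $s$ in the closure of $W(Q)$.

For each ancestor $P$ of $Q$, the set $W(P^+)\setminus W(P)$ consists of $2L+1$ cells of size $|P|$. These cells are the *tiles* of $Q$, and they partition $\mathbb R\setminus W(Q)$. Every point of a tile of size $\rho$ is at distance between $L\rho$ and $(2L+2)\rho$ from $Q$. The tiles of an ancestor $P$ are exactly the tiles of $Q$ of size at least $|P|$.

**Support.** A tile $Z$ is *$R$-light* if $|Z|v(Z)<2R$. By a geometric sum,

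$$\text{the $R$-light tiles of size at least $\rho$ have total mass at most } 9LR/\rho. \tag{1}$$

Let $N_t(Q,R)$ consist of the agents in $W_t(Q)$ or in an $R$-light tile of $Q$. The pair $(Q,R)$ is *heavy* if $v(N_{L^2}(Q,R))\ge R/s$. It is *very heavy* if $v(N_1(Q,R))\ge16LR/s$. By (1),

$$\text{heavy}\ \Rightarrow\ v(W_{L^2}(Q))\ge \frac R{2s},\qquad \text{very heavy}\ \Rightarrow\ v(W(Q))\ge \frac Rs. \tag{2}$$

**Budget tests.** An *$R$-demand* is a cell $J$ with $|J|v(J)\ge R/L^2$. A point *serves* $J$ if it lies in $J[1]$. A cell $J$ is

- *outer* for $Q$ if it lies in a tile $Z$ of $Q$ and $|J|\le|Z|/L^3$;
- *inner* for $Q$ if it lies in $W(Q)$ and $|J|\le s/L^6$.

Directly from these definitions,

$$\text{inner $R$-demands have mass at least } L^4R/s,\ \text{ and $R$-light tiles contain no outer $R$-demand.}\tag{3}$$

The pair $(Q,R)$ passes the *outer test* if $K$ points can serve all outer $R$-demands. It passes the *inner test* if $K$ points can serve all inner ones. Passing either test is preserved when $R$ increases. Passing the outer test is also preserved when $Q$ is replaced by an ancestor.

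A pair is *affordable* if it passes both tests. It is *active* if it is affordable and heavy, and *anchored* if it is affordable and very heavy.

**Hubs.** An *$R$-hub* of $Q$ is a closed interval $I\subseteq W_{L^3}(Q)$ of length $|I|\le s$ with

$$v(I)\ge \frac R{2s},\qquad v\big(N_B(Q,R)\setminus N(I)\big)<\frac R{16s}.$$

It *avoids* a point $y$ if $d(y,I)>|I|$. A post $y$ is *silenced* at $(Q,R)$ if some $R$-hub avoids it. It is *masked* at $(Q,R)$ if, for some price $R'\ge R$, an $R'$-hub $I$ avoids it and $d(y,I)\le3s$.

**Balance points.** Let $h_0=128$ and $h_{r+1}=2^{h_r/2}$. An *$r$-block* is an interval $[th_r,(t+1)h_r]$ with $t\in\mathbb Z$. For $|Q|=2^j$ and a tile of size $|Z|=2^i$, let $g(j,i)$ be the largest $h_r$ such that $[j,i]$ contains an $r$-block, or $0$ if there is none. The *cap* of $Z$ is

$$\gamma(j,i)=\max\{L^3\,2^{-g(j,i)},\ \varepsilon\}.$$

Only the following properties are used. They are proved in the appendix.

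**Lemma 1.**

1. *The cap of a tile $Z$ of $Q$ is at least $L^3|Q|/|Z|$.*
2. *Any $3K$ tiles of size at least $2^{256}|Q|$ have caps summing to at most $1/2$.*
3. *For fixed $j_2$, the sequence $(\gamma(j,i))_{i\ge j_2}$ takes $O(\log^*K)$ different values as $j$ ranges over the integers at most $j_2$.*

A set $S$ of agents is *attached* to $Q$ if, for every tile $Z$, the mass $v(S\cap N(Z))$ is at most $v(S)$ times the cap of $Z$. By Lemma 1(1), every subset of $N(W_{L^3}(Q))$ is attached.

Let $\ell_Q(t)$ and $r_Q(t)$ be the largest masses of attached subsets of $N((-\infty,t])$ and $N((t,\infty))$, respectively. Whenever some attached set has positive mass, define

$$p(Q)=\min\{t:\ell_Q(t)\ge r_Q(t)\}.$$

This is the BALANCED rule of [8], with the pull of distant agents capped.

**Crowded ancestors.** An ancestor $P$ of $Q$ is *crowded* for $(Q,R)$ if it has a *witness*. A witness is a cell $P'$ with $Q\subseteq P'\subseteq P$, $|P'|\ge L|Q|$ and

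$$|P'|\;v\big(W(P^+)\setminus P'[8]\big)\ge R. \tag{4}$$

> **Mechanism 1: FENCED-BALANCED.** For every cell $Q$ and price $R$, apply the following rules.
>
> 1. If $(Q,R)$ is active and $p(Q)$ lies in the closure of $W(Q)$, open $p(Q)$.
> 2. If $(Q,R)$ is active, open every post of $Q$ that is neither silenced nor masked at $(Q,R)$.
> 3. If $(Q,R)$ is anchored and has a crowded ancestor, let $P$ be the smallest one. For each $T\in\{P,P^+\}$, call the two endpoints of $W(T)$ *fence points*, and open those that are not masked at $(T,R)$.
>
> Output the set $F$ of all opened points.

Section 4 shows that $F$ is finite and nonempty.

Rule 1 serves a dominant cluster at a location that rarely changes with the scale. Rule 2 opens grid points, so that an agent who could activate a cell by moving into it already has something as good. Hubs stop this rule from firing at every scale around an isolated cluster. Rule 3 handles an agent whom the budget tests leave unserved, and who might hide in order to free up budget elsewhere. It places a facility between her and whatever she could obtain in that way.

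### 3.2 Service Guarantees

Throughout this subsection, $s=|Q|$.

**Lemma 2.** *If $(Q,R)$ passes the outer test and $I$ is an $R$-hub of $Q$, then $p(Q)\in I$ and $F\cap I\ne\emptyset$.*

*Proof.* Let $P$ be either $Q$ or its ancestor of size $L^3s$. The set $N(I)$ is attached to $P$. Let $S$ be attached to $P$ and disjoint from $N(I)$. We split $S$ into three parts.

- The part in $W_B(Q)$ has mass below $R/(16s)$. The rest lies in tiles of size at least $Bs\ge2^{256}|P|$.
- A tile $Z$ with no outer $R$-demand has mass below $L^4R/|Z|$, as one sees by cutting it into $L^3$ equal cells. Such tiles of size at least $Bs$ have total mass below $R/(16s)$.
- A point serving an outer demand in one of the remaining tiles lies in that tile or an adjacent one. So there are at most $3K$ remaining tiles. By Lemma 1(2), the part of $S$ in them has mass at most $v(S)/2$.

Thus $v(S)\le R/(4s)<v(I)$. It follows that $r_P(t)>\ell_P(t)$ for $t<\min I$, and $\ell_P(t)>r_P(t)$ for $t\ge\max I$. Hence $p(P)\in I$.

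Now take $|P|=L^3s$, so that $I\subseteq W(P)$, and let $R_1=\lfloor|P|v(W(P))\rfloor_2\ge R$. The pair $(P,R_1)$ is heavy, passes the outer test, and has no inner demand by (3). So Rule 1 opens $p(P)$. ∎

In particular, a fence point on $W(T)$ always has a facility within distance $4|T|$, whether or not it is masked.

**Lemma 3.** *Let $(Q,R)$ be affordable, and let $X\subseteq W(Q)$ be an interval whose endpoints are posts. If $v(X)\ge R/s$, there is a facility within $4s$ of $X$.*

*Proof.* The pair is active, so an endpoint of $X$ is open, masked or silenced. A masking hub lies entirely within $4s$ of that endpoint. A silencing hub meets $X$, since $v(X)>R/(16s)$. In both cases Lemma 2 puts a facility in the hub. ∎

**Lemma 4.** *Let $(Q,R)$ be affordable, and let $P$ be an ancestor with $|P|\ge Ls$. Then at least one of the following holds:*

- *(a) $(Q_1,R)$ is anchored for some ancestor $Q_1$ of $Q$ with $L|Q_1|\le|P|$;*
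- *(b) $(P,R)$ and $(P^+,R)$ are affordable.*

*Proof.* All ancestors pass the outer test. Suppose an ancestor $U$ is not very heavy, so that $v(W(U))<16LR/|U|$. Let $T$ be an ancestor of $U$ with $|T|\le2L|U|$. By (3), an inner demand of $T$ has too much mass to lie in $W(U)$. Its size is at most $|U|/L^3$, so it is outer for $U$. Hence $(T,R)$ is affordable.

If the ancestor of size $|P|/L$ is not very heavy, this gives (b). Otherwise let $Q_1$ be the smallest very heavy ancestor. It is either $Q$ or $U^+$ for an ancestor $U$ that is not very heavy. So it is affordable, and (a) holds. ∎

**Lemma 5.** *Let $(Q,R)$ be affordable, and let $Z$ be a tile of size $\rho\ge Ls$ with $\rho\,v(Z)\ge R$. Then $d(t,F)\le d(t,W(Q))$ for all $t\in Z$.*

*Proof.* Apply Lemma 4 to the ancestor $P$ of size $\rho$.

In case (b), Lemma 3 for $P^+$ and $X=Z^+$ gives $d(t,F)\le10\rho$, while $d(t,W(Q))\ge(L-1)\rho$.

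In case (a), $P$ is crowded for $(Q_1,R)$, with itself as witness. Let $T\subseteq P$ be the smallest crowded ancestor. One endpoint of $W(T)$ lies between $t$ and $W(Q)$. Since $W(Q)\subseteq T[1]$, this fence point is at distance at least $(L-1)|T|$ from $W(Q)$. It has a facility within $4|T|$, which proves the claim. ∎

## 4 Multi-Facility Mechanism Analysis

### 4.1 Strategyproofness

**Theorem 2.** *FENCED-BALANCED is strategyproof.*

*Proof.* Let $x'$ differ from $x$ only in the report of agent $z$. We write $N',v',\ell',r'$ for quantities at $x'$. Unless stated otherwise, everything else refers to $x$. Put $D=d(x_z,F(x))$. Suppose that at $x'$ a pair $(Q,R)$ opens a point $y$ with $|x_z-y|<D$, and let $s=|Q|$.

We use four observations, in which $(U,R_1)$ is an arbitrary pair.

**(O1)** If $x_z\notin X$ then $N(X)\subseteq N'(X)$, and if $x_z\in X$ then $N'(X)\subseteq N(X)$. So an $R_1$-demand not containing $x_z$ is a demand at $x'$ for every price at most $R_1$.

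**(O2)** If $z\in N_t(U,R_1)$, then $N'_t(U,R_1)\subseteq N_t(U,R_1)$. Indeed, a tile not containing $x_z$ that is light at $x'$ is light at $x$. The tile containing $x_z$, if there is one, is already counted at $x$.

**(O3)** Suppose $(U,R_1)$ passes the outer test and $z\in N_B(U,R_1)$. If an $R_1$-hub $I$ of $U$ avoids a point $e$ with $|x_z-e|<D$, then $I$ is also an $R_1$-hub at $x'$. Indeed, $x_z\in I$ would give $D\le|I|<|x_z-e|$ by Lemma 2. So $x_z\notin I$, and (O1) and (O2) apply.

**(O4)** Suppose $(U,R_1)$ is affordable, and $x_z$ lies in a cell $Z\subseteq W_{L^2}(U)$ with $|Z|\le|U|$ and $v(Z)\ge R_1/|U|$. Then every post $e$ of $U$ with $|x_z-e|<D$ is masked at $(U,R_1)$. Indeed, the pair is active and $e$ is not open, so $e$ is masked or silenced. A silencing hub $I$ meets $Z$, so $D\le2|U|$ by Lemma 2. Then $d(e,I)\le3|U|$, and $I$ masks $e$.

**Part I: $y$ is opened by Rule 1 or Rule 2.** Here $(Q,R)$ is active at $x'$, and $y$ lies in the closure of $W(Q)$.

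*Step 1: an affordable price at $x$.* If $x_z\in W_L(Q)$, let $Z$ be the cell of size $s$ containing $x_z$. Otherwise let $Z$ be the tile containing $x_z$, which has size at least $Ls$. Put

$$R_1=\max\{R,\lfloor|Z|v(Z)\rfloor_2\}. \tag{5}$$

Then $|Z|v(Z)<2R_1$. No inner or outer $R_1$-demand of $Q$ contains $x_z$. In the first case, such a demand would be a subcell of $Z$ of size at most $s/(2L^2)$, which is too small. In the second case we use (3). By (O1), $(Q,R_1)$ is affordable.

In the second case, $R_1>R$ would give $D\le|x_z-y|$ by Lemma 5. So there $R_1=R$ and $Z$ is $R$-light. In both cases $z\in N_{L^2}(Q,R)$.

*Step 2: posts.* Let $e$ be any post of $Q$ with $|x_z-e|<D$. If $R_1=R$, then $(Q,R)$ is active by (O2), so $e$ is silenced or masked at $(Q,R)$. If $R_1>R$, then $e$ is masked at $(Q,R_1)$ by (O4).

By (O3), the responsible hub is also a hub at $x'$, where it silences or masks $e$ at $(Q,R)$. So $y$ is not opened by Rule 2, and $y$ must be the balance point of $Q$ at $x'$.

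*Step 3: the balance point.* By (2), $\max\{\ell'_Q(t),r'_Q(t)\}\ge R/(4s)$ for every $t$.

A set of mass at least $R/(4s)$ that is attached at $x'$ is also attached at $x$. Only the tile $Z_z$ containing $x_z$, if there is one, needs checking. By Lemma 1(1), either its cap is at least $1$, or it is $R$-light and

$$v(Z_z)<\frac{2R}{|Z_z|}\le\frac{L^3s}{|Z_z|}\cdot\frac R{4s}.$$

A set not containing $z$ is attached at both profiles or at neither. Consequently:

- if $t\ge x_z$ and $\ell'_Q(t)\ge r'_Q(t)$, then $\ell_Q(t)\ge\ell'_Q(t)\ge r'_Q(t)\ge r_Q(t)$;
- if $t<x_z$ and $r'_Q(t)>\ell'_Q(t)$, then $r_Q(t)\ge r'_Q(t)>\ell'_Q(t)\ge\ell_Q(t)$.

So $p(Q)$ lies between $x_z$ and $y$, and is therefore not open. The pair $(Q,R_1)$ is active, so $p(Q)$ is outside the closure of $W(Q)$. Hence an endpoint $e$ of $W(Q)$ lies between $p(Q)$ and $y$, and $|x_z-e|<D$.

Step 2 gives an interval that avoids $e$ and is a hub at both profiles, for a price at least $R_1$. By Lemma 2 it contains both $p(Q)$ and $y$. It then contains $e$, a contradiction.

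**Part II: $y$ is opened by Rule 3.** At $x'$, the pair $(Q,R)$ is anchored and has a smallest crowded ancestor $P$. The point $y$ is an endpoint of $W(T)$ for some $T\in\{P,P^+\}$, and at $x'$ it is not masked at $(T,R)$. Note that $W(Q)\subseteq P[1]$.

**Case 1: $x_z\in P[8]$.** By (O1) and (2), $v(P[8])\ge v'(W(Q))\ge R/s$. Let $R_1=\lfloor|P|v(P[8])\rfloor_2\ge R$.

By (3), every inner $R_1$-demand of $P$ is disjoint from $P[8]$. It therefore lies in a tile of $Q$ of size at least $|P|/L$, and is outer for $Q$. The outer demands of $P$ are outer for $Q$ as well. None of these demands contains $x_z$, so $(P,R_1)$ is affordable by (O1). Lemma 3 now gives $D\le21|P|$, whereas $|x_z-y|\ge(L-8)|P|$. This is a contradiction.

**Case 2: $x_z\notin P[8]$.** Let $Z$ be the tile of $Q$ containing $x_z$, let $\rho=|Z|$, and let $P_z$ be the ancestor of $Q$ of size $\rho$. Define $R_1$ by (5). Then $Z$ is $R_1$-light, so $(Q,R_1)$ is affordable by (3) and (O1).

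Either $Z\subseteq W(T)$ or $Z$ is a tile of $T$. Hence $z\in N_B(T,R')$ for all $R'\ge R_1$, and (O3) shows that

$$y\text{ is not masked at }(T,R_1)\text{ in the profile }x. \tag{6}$$

Let $P^*$ be the larger of $P$ and $P_z$. If $R_1=R$, then $(Q,R)$ is anchored by (O2), and we go to Case 2a with $Q_1=Q$. If $R_1>R$, we apply Lemma 4 to $(Q,R_1)$ and $P^*$.

**Case 2a: $(Q_1,R_1)$ is anchored and $L|Q_1|\le|P^*|$.** We first check that $P^*$ is crowded for $(Q_1,R_1)$.

- If $R_1=R$, take the witness $P'$ of $P$ at $x'$. The set $W((P^*)^+)\setminus P'[8]$ contains $x_z$, so $P'$ is a witness for $P^*$ by (O1).
- If $R_1>R$, then $Z\subseteq W((P^*)^+)\setminus P^*[8]$ and $\rho\,v(Z)\ge R_1$, so $P^*$ is its own witness.

Let $P_1\subseteq P^*$ be the smallest crowded ancestor for $(Q_1,R_1)$. It is not strictly smaller than both $P$ and $P_z$. Otherwise $x_z\notin W(P_1^+)$, and (O1) would make $P_1$ crowded for $(Q,R)$ at $x'$. Thus $P_1$ lies between $P$ and $P_z$ in the chain of ancestors.

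If $T\in\{P_1,P_1^+\}$, then $y$ is open at $x$ by (6), a contradiction.

Otherwise assume that $x_z$ is to the right of $Q$, the other side being symmetric. Let $b(U)$ be the right endpoint of $W(U)$. We have $b(P_z)\le x_z\le b(P_z^+)$ and $|x_z-y|\ge|x_z-b(T)|$. There are two possibilities.

- If $P_z\subseteq P_1\subsetneq P$, put $U=P_1^+$. Then $U\subsetneq T$ and $x_z\le b(U)<b(T)$.
- If $P\subsetneq P_1\subseteq P_z$, put $U=P_1$. Then $T\subsetneq U$ and $b(T)<b(U)\le x_z$.

In both, $|b(U)-b(T)|\ge L|U|/2$, and the fence point $b(U)$ has a facility within $4|U|$. So $D<|x_z-y|$, a contradiction.

**Case 2b: $R_1>R$, and $P^*$ and $(P^*)^+$ are affordable at price $R_1$.** Here $\rho\,v(Z)\ge R_1$.

If $\rho>|T|$, then $P^*=P_z$. Lemma 3 for $P_z^+$ and $Z^+$ gives $D\le10\rho$, while $|x_z-y|\ge L\rho/2$.

If $\rho\le|T|$, then $T\in\{P^*,(P^*)^+\}$ and $Z\subseteq W(T^+)$. By (O4), $y$ is masked at $(T,R_1)$, contrary to (6). ∎

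### 4.2 Number of Facilities

**Theorem 3.** *FENCED-BALANCED opens $O(K\log^*K)$ points.*

Put $E=L^{32}$. Given a finite set $H\subset\mathbb R$, call a cell $P$ *irregular* if $H\cap P[E]$ has diameter greater than $|P|/L$, and *regular* otherwise. The next lemma is proved in the appendix.

**Lemma 6.** *There are $O(|H|)$ irregular cells.*

*Proof of Theorem 3.* It suffices to bound the number of points opened by an arbitrary finite collection of active or anchored pairs. Let $R_0$ be the least price in the collection.

Form one *class* for each price below $L^{10}R_0$, and one class for all higher prices. There are $O(1)$ classes. For a class with a single price, let $\hat R$ be that price and $s^*$ the largest cell size in the class. For the last class, let $\hat R=L^{10}R_0$ and $s^*=\infty$.

**Step 1: each class has a set $H$ of $O(K)$ points serving every $\hat R$-demand of size at most $E^2s^*$.**

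For a single price, take a pair $(Q^*,\hat R)$ in the class with $|Q^*|=s^*$. Its inner and outer demands are served by $2K$ points. Any other cell of size at most $E^2s^*$ has size above $s^*/L^6$ and lies within $O(s^*)$ of $Q^*$. There are $O(1)$ such cells, and we add a point in each.

For the last class, take the set $H$ and the cell $Q^*$ of the class $R_0$, and add a point $a\in Q^*$. Let $J$ be an $\hat R$-demand. It is served if $|J|\le E^2|Q^*|$ or $a\in J[1]$. Otherwise $J$ is at distance at least $|J|$ from $Q^*$, so it is covered by tiles of size at least $|J|/L^2$. By subadditivity, one of its subcells of size $|J|/L^5$ is an $R_0$-demand. That subcell is outer for $Q^*$, and a point serving it serves $J$.

Fix a class and its set $H$ from now on.

**Step 2: little mass surrounds a regular cell.**

Let $P$ be regular with $|P|\le Ls^*$. Put $C=H\cap P[E]$, and suppose $h\in C$ is within $2L^3|P|$ of $P$. Then $H\setminus C$ is at distance at least $E|P|/2$ from $C$. For each power of two $\sigma$ with $L\operatorname{diam}C\le\sigma\le|P|$, we claim that

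$$v\big(\{t:\sigma/16\le|t-h|\le E|P|/8\}\big)\le\frac{\hat R}{L\sigma}. \tag{7}$$

For each power of two $\rho\in[\sigma/64,\,E|P|/32]$, at most ten cells $J$ of size $\rho$ meet the set $\{t:4\rho\le|t-h|<8\rho\}$. For each of them, the points of $J[1]$ are at distance between $2\rho$ and $10\rho$ from $h$, so $J[1]$ misses $H$. Hence $v(J)<\hat R/(L^2\rho)$. These bounds sum to at most $1280\hat R/(L^2\sigma)$, which proves (7).

**Step 3: grouping the active pairs.**

Over all prices, Rules 1 and 2 open $O(1)$ points for a given cell. So irregular cells contribute $O(K)$ points by Lemma 6.

Let $(Q,R)$ be active with $Q$ regular. By (2), some cell of size $L^2|Q|$ in $W_{L^2}(Q)$ is an $\hat R$-demand. So $C=H\cap Q[E]$ is nonempty and lies within $2L^3|Q|$ of $Q$.

The diameter of $C$ is less than its distance to $H\setminus C$. Any two subsets of $H$ with this property are nested or disjoint, so there are at most $2|H|$ of them. Group the pairs by $C$. Fix one group and a point $h\in C$, and let $s_1$ and $s_2$ be the smallest and largest cell sizes in the group.

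**Step 4: Rule 2 opens at most one point per group.**

Put $I_\sigma=[h-\sigma/16,\,h+\sigma/16]$. Take a pair $(Q,R)$ in the group, with $|Q|=s$. By (7) and (1), for $\sigma\in\{s_1,s\}$ and any price $R'$,

$$v\big(N_B(Q,R')\setminus N(I_\sigma)\big)\le\frac{\hat R}{L\sigma}+\frac{R'}{Ls}. \tag{8}$$

Take $\sigma=s$ and $R'=R$. Since the pair is heavy, $v(I_s)\ge15R/(16s)$, and $I_s$ meets $W_{L^2}(Q)$ by (2). So $I_s$ is an $R$-hub. It silences every post at distance at least $s/4$ from $h$.

The same argument for a smallest cell of the group gives $\hat R/s_1\le2v(I_{s_1})$. By (7), $v(I_s)\le(1+2/L)\,v(I_{s_1})$, and hence $v(I_{s_1})\ge R/(2s)$.

Let $R'=\lfloor2s\,v(I_{s_1})\rfloor_2\ge R$. Then $v(I_{s_1})<R'/s$, so for $\sigma=s_1$ the right side of (8) is at most $3R'/(Ls)$. Thus $I_{s_1}$ is an $R'$-hub of $Q$. It masks every post whose distance from $h$ lies in $[s_1/4,\,s/4)$.

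An opened post is therefore a multiple of $s_1$ within $s_1/4$ of $h$. There is at most one such point.

**Step 5: Rule 1 opens $O(\log^*K)$ points per group.**

Classify the cells of the group by their ancestor of size $s_2$, and by their caps on tiles of size at least $s_2$. The ancestor lies within $O(s_2)$ of $h$. By Lemma 1(3), there are $O(\log^*K)$ types. We show that cells $Q,\tilde Q$ of the same type, with $s=|Q|\le|\tilde Q|$, have the same balance point.

Consider a tile $Z$ of either cell with size $\rho<s_2$ and cap below $1$. By Lemma 1(1), $\rho$ exceeds $L^3$ times the size of that cell, so $Z$ is at distance at least $\rho$ from $h$. Apply (7) to a largest cell of the group, with $\sigma=\rho$:

$$v(Z)\le\frac{\hat R}{L\rho}\le\frac{L^3s}{\rho}\cdot\frac{\hat R}{4s}.$$

So tiles smaller than $s_2$ put no constraint on sets of mass at least $\hat R/(4s)$. Such a set is attached to $Q$ if and only if it is attached to $\tilde Q$. By (2), $\max\{\ell_Q(t),r_Q(t)\}\ge\hat R/(4s)$ for every $t$. Hence the comparison of $\ell$ with $r$ has the same outcome for both cells at every $t$, and $p(Q)=p(\tilde Q)$.

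**Step 6: Rule 3 opens $O(K)$ points.**

Let $(Q,R)$ be anchored, with smallest crowded ancestor $P$, and let $P'$ be the largest witness of $P$. It suffices to bound the number of possible cells $P$. The pair $(P',R)$ determines $P$, as the smallest ancestor of $P'$ satisfying (4).

Suppose first that $|P'|\ge Ls^*$. Then the class has a single price. Let $Q_1$ be the ancestor of $Q$ of size $s^*$. The cell $P$ is also the smallest crowded ancestor for $(Q_1,R)$, so $Q_1$ determines it. By (2), $W(Q_1)$ contains a demand of size $s^*$. So $Q_1$ is within $O(s^*)$ of $H$, which leaves $O(K)$ choices.

Suppose now that $|P'|<Ls^*$, and put

$$\mu=|P'|\;v\big(W((P')^+)\setminus P'[8]\big).$$

If $P'=P$, then $\mu\ge R$. If $P'\ne P$, then $\mu<R$ because $P'$ is not crowded. In that case also $\mu>R/2$, by subadditivity, because $P'$ is a witness of $P$ and $(P')^+$ is not. So either $P=P'$, or $P'$ determines $R$. Each $P'$ therefore yields at most two cells $P$.

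Finally, $P'$ is irregular. By (2), $P'[1]$ contains a demand of size $|P'|$, so $H$ has a point $h\in P'[2]$. If $P'$ were regular, (7) with $\sigma=|P'|$ would give $\mu\le\hat R/L<R/2$. Lemma 6 completes the count. ∎

### 4.3 Weighted Total Group Cost

Fix an optimal set $Y$ of at most $k$ facilities, with cost vector $c^*$ and value $\mathrm{OPT}$. Write $c^*_S$ for $c^*$ with the coordinates outside $S$ set to zero.

**Lemma 7.** *Let $\theta>0$, and suppose there are no $k+1$ disjoint sets $S$ of agents that each satisfy $\Phi(c^*_S)\ge\theta$. Then $F\neq\emptyset$, and the cost vector of $F$ is at most $21c^*+\sum_{y\in Y}u_y$, where the vectors $u_y\ge0$ have disjoint supports and $\Phi(u_y)\le40L^2\theta$.*

*Proof.* Let $R$ be the price in $[L^2\theta,2L^2\theta)$. If $Y$ does not serve an $R$-demand $J$, then $\Phi(c^*_{N(J)})\ge|J|v(J)\ge\theta$. The inclusion-minimal unserved demands are disjoint, so there are at most $k$ of them. Demand sizes are bounded below, so every unserved demand contains a minimal one. Adding one point in each minimal one gives at most $K$ points serving all $R$-demands.

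Thus every pair $(Q,R)$ is affordable. Lemma 3 for a large cell gives $F\ne\emptyset$.

Let $y\in Y$ have $\delta_y=d(y,F)>0$. Take the cell $Q\ni y$ of size $s\in[\delta_y/20,\delta_y/10)$. If $v(Q[1])\ge R/s$, Lemma 3 would give $\delta_y\le6s$, which is false. So the agents within $\delta_y/20$ of $y$ have mass at most $20R/\delta_y$.

Assign each agent $i$ to one nearest point $y\in Y$. Her cost is at most $c_i^*+\delta_y$, and this is at most $21c_i^*$ unless $c_i^*<\delta_y/20$. Let $u_y$ equal $\delta_y$ on the exceptional agents assigned to $y$, and $0$ elsewhere. Then $\Phi(u_y)\le20R\le40L^2\theta$. ∎

**Theorem 4.** *The ratio of FENCED-BALANCED against $k$ facilities is at most $21+40L^2k$ for every monotone norm, at most $21+40L^2\min\{k,m\}$ for wTGC, and at most $21+40L^2$ for every weighted $\ell_p$ cost.*

*Proof.* Whenever Lemma 7 applies, the cost is at most $21\,\mathrm{OPT}+40L^2k\theta$. For any monotone norm, it applies to every $\theta>\mathrm{OPT}$.

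For wTGC, the values $\Phi(c^*_S)$ of disjoint sets sum to at most $\sum_j w_j\sum_{i\in G_j}c_i^*\le m\,\mathrm{OPT}$. So the lemma also applies to every $\theta>m\,\mathrm{OPT}/k$.

For a weighted $\ell_p$ cost, it applies to every $\theta>k^{-1/p}\,\mathrm{OPT}$, where $1/\infty=0$. Disjoint supports give $\Phi(\sum_yu_y)\le40L^2k^{1/p}\theta$.

In each case, let $\theta$ decrease to the stated threshold. ∎

**Corollary 1.** *On the line, a deterministic, anonymous, strategyproof mechanism with $O(k\log^*k)$ facilities achieves a constant approximation to the optimal social cost of $k$ facilities.*

### 4.4 Weighted Maximum Group Cost

For this objective the iterated logarithm can be removed.

**Theorem 5.** *For wMGC, FENCED-BALANCED with $\varepsilon=1/2$ is strategyproof, opens $O(k)$ facilities, and has ratio at most $21+40L^2$ against $k$ facilities.*

*Proof.* The objective is the weighted $\ell_\infty$ cost in which each agent carries the largest weight of her groups. So the mass of a union is the largest mass of its parts.

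The value of $\varepsilon$ matters only in parts (2) and (3) of Lemma 1. Part (2) was used once, in Lemma 2, to bound the part of an attached set $S$ in large tiles by $v(S)/2$. Each such tile now has cap $1/2$, so the same bound holds by taking a maximum. In part (3) there are now at most three sequences, as the appendix shows. Step 5 of Theorem 3 therefore contributes $O(1)$ points per group. The rest of the proofs of Theorems 2–4 is unchanged. ∎

Theorems 2–5 together prove Theorem 1.

## 5 Conclusion and Discussion

On the line, an almost linear facility budget lets a deterministic strategyproof mechanism approximate the maximum group effect independently of the population, the weights and the overlap of the groups. The result is one of existence. The constants are far too large for practice, and we make no claim about running time. It also does not settle what randomized mechanisms can achieve with exactly $k$ facilities.

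Three questions remain. Do $O(k)$ facilities suffice for every monotone norm? Can the ratio for wTGC be made constant with a number of facilities that depends only on $k$? And what is the least number of facilities that gives a constant ratio for the social cost against two?

## References

[1] H. Aziz, S. Mackenzie, M. Suzuki. Anchoring for truthfulness: the Random-Anchor Volume mechanism for multi-facility location. arXiv:2608.16550, 2026.

[2] P. Callahan, S. R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. *Journal of the ACM*, 1995.

[3] I. Caragiannis, A. Filos-Ratsikas, S. K. S. Frederiksen, K. A. Hansen, Z. Tan. Truthful facility assignment with resource augmentation: an exact analysis of serial dictatorship. arXiv:1602.08023, 2016.

[4] R. Mettu, C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 2003.

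[5] D. Fotakis, C. Tzamos. Winner-imposing strategyproof mechanisms for multiple facility location games. *WINE*, 2010.

[6] D. Fotakis, C. Tzamos. On the power of deterministic mechanisms for facility location games. *ACM Transactions on Economics and Computation*, 2014.

[7] D. Fotakis, C. Tzamos. Strategyproof facility location for concave cost functions. *Algorithmica*, 2016.

[8] Y. Guo, H. Zhou. Minimizing inequity in facility location games. arXiv:2602.01048, 2026.

[9] S. Har-Peled, M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM Journal on Computing*, 2006.

[10] J. Jia. Product gap mechanisms for multi-facility location. arXiv:2608.19633, 2026.

[11] P. Lu, X. Sun, Y. Wang, Z. A. Zhu. Asymptotically optimal strategy-proof mechanisms for two-facility games. *EC*, 2010.

[12] M. Marsh, D. Schilling. Equity measurement in facility location analysis: a review and framework. *European Journal of Operational Research*, 1994.

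[13] A. Procaccia, M. Tennenholtz. Approximate mechanism design without money. *EC*, 2009.

[14] H. Zhou, M. Li, H. Chan. Strategyproof mechanisms for group-fair facility location problems. *IJCAI*, 2022.

## A Omitted Proof from Section 3

*Proof of Lemma 1.* Part (1) follows from $g(j,i)\le i-j$.

For part (2), note that an interval of length at least $2h_r$ contains an $r$-block. So if $i-j\ge256$, then $g(j,i)=h_r$ for some $r$, and $i-j<2h_{r+1}$. Hence

$$\sum_{i\ge j+256}2^{-g(j,i)}\le\sum_{r\ge0}2h_{r+1}2^{-h_r}=\sum_{r\ge0}2^{1-h_r/2}\le2^{-62}.$$

There are $2L+1$ tiles of each size. So any $3K$ of these caps sum to at most $3K\varepsilon+(2L+1)L^32^{-62}<1/2$.

For part (3), let $r^*$ be the least $r$ with $L^32^{-h_r}\le\varepsilon$. Then $r^*=O(\log^*K)$, and $r^*=0$ if $\varepsilon=1/2$. Each $h_r$ divides the next, so $\gamma(j,i)$ is determined by the set of indices $r\le r^*$ for which $[j,i]$ contains an $r$-block.

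Now $[j,i]$ contains an $r$-block exactly when $i\ge h_r(\lceil j/h_r\rceil+1)$. As $j$ decreases from $j_2$, this threshold drops in steps of $h_r$, and after two drops it is below $j_2$. So each $r\le r^*$ changes the sequence $(\gamma(j,i))_{i\ge j_2}$ at most twice. There are at most $2r^*+3$ sequences. ∎

## B Omitted Proof from Section 4

*Proof of Lemma 6.* Set $H_j=H$ for all sufficiently negative $j$. Let $H_{j+1}$ be a maximal subset of $H_j$ with pairwise distances at least $2^{j+1}$. Every point of $H$ is then within $2^{j+1}$ of $H_j$.

Let $P$ be irregular, and take $2^j=|P|/(4L)$. Two points of $H\cap P[E]$ at distance greater than $|P|/L$ have distinct nearest points in $H_j$, both in $P[E+1]$. These cannot both survive to the scale $4E|P|$. So some point of $H\cap P[E+1]$ is discarded at a scale between $|P|/(4L)$ and $4E|P|$. Charge $P$ to that point.

Each point is discarded at most once. Its position and the scale at which it is discarded leave $O(1)$ choices for $P$. ∎
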